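# The phase diagram of semisupervised clustering with many groups at bounded degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Knowing the labels of a fraction $\alpha$ of the nodes of a network helps us infer the others. Using the cavity method, Zhang, Moore and Zdeborová found that a block model with enough groups then has three lines of transitions, which meet at a critical point. We prove this picture and compute it explicitly for the assortative planted partition model at bounded average degree $c$, when first the number of nodes and then the number of groups $k$ tend to infinity. In the scaling window where $\alpha$ is of order $1/\log^2k$, and away from the lines themselves, we find to leading order the best overlap of any local algorithm and the best overlap of any algorithm at all. Both are determined by one integral of a Bessel function. The critical point of the limiting diagram lies at $\alpha\approx0.2756\,(\log c/\log k)^2$. We also prove that the overlap of belief propagation has a true discontinuity in $\alpha$ for every sufficiently large $k$.

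## I. Introduction

The stochastic block model is the standard setting in which to ask how well communities can be found. With many groups, it is predicted to have a regime where the communities are detectable but belief propagation (BP) fails to find them [2]. Zhang, Moore and Zdeborová [1] asked what becomes of this regime when a random fraction $\alpha$ of the labels is revealed. They found a spinodal line where an accurate fixed point of BP appears, a detectability line where it becomes the Bayes-optimal one, and an easy/hard line where BP jumps to it. The three lines end at a common critical point. Their evidence is the cavity method and simulations with five and ten groups.

For two symmetric groups, BP with side information is now known to be optimal [3, 4]. For more groups, Gu and Polyanskiy [5] proved uniqueness of the fixed point for very weak signal, and far enough above the Kesten–Stigum threshold. They also proved non-uniqueness between the reconstruction and Kesten–Stigum thresholds when the side information is weak enough. These results do not locate the lines or their endpoint. Explicit results are available in some large-degree limits, where the messages become Gaussian [6]. For the disassortative model without labels there is a variational formula for the detectability threshold [7].

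With many groups at bounded degree, the relevant parameter is $c\lambda$, where $\lambda$ is the correlation across an edge. Kanade, Mossel and Schramm [8] showed that any fixed $\alpha>0$ allows local recovery if $c\lambda$ is a constant above $1$ and $k$ is large. Without labels, recovery is impossible for $c\lambda<1+(1-o(1))\log c/\log k$ [9]. When $k$ grows with the size of the network, the information-theoretic threshold is known to lie between $c\lambda=1$ and $c\lambda=14$ [10].

Here we solve the window in which $c\lambda-1$ is of order $1/\log k$ and $\alpha$ is of order $1/\log^2k$, in the limit $k\to\infty$. We obtain all three lines, the critical point, and matching upper and lower bounds on the overlap. This shows how far the algorithm of [1] can be improved in this window. No local algorithm improves on it. Unrestricted algorithms gain an explicit factor between the detectability and easy/hard lines, and to leading order they gain nothing outside that region.

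Our proof draws on two other subjects.

- *Depinning.* The log-likelihoods in BP obey a capped version of the coalescence equation of Derrida and Retaux [11]. Chen, Dagard, Derrida and Shi [12] observed that its stationary solutions are Bessel functions, and set them aside because they change sign. Our cap confines the equation to a bounded interval, where they can be positive.
- *Sparse-graph codes.* We locate the detectability line by a Maxwell construction, and we produce fixed points by letting a parameter depend on the message distribution. Both ideas come from [13, 14]. Our cavity argument adapts [7, 15, 16].

Section II defines the model and Section III states the results. Section IV analyzes the limiting equation, Section V derives it from BP, and Section VI treats arbitrary algorithms. Section VII discusses what remains open.

## II. The Model, Local Algorithms, and Density Evolution

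Each of $n$ nodes has an independent uniform label $t_i\in\{1,\dots,k\}$. Nodes $i$ and $j$ are joined with probability $c\,w(t_i,t_j)/n$, where
$$w(s,s')=1-\lambda+k\lambda\,\delta_{s,s'},\qquad 0<\lambda<1 .$$
In the notation of [1], $\lambda=(c_{\rm in}-c_{\rm out})/(kc)$. Each label is revealed independently with probability $\alpha$, and the parameters are known. We write $Y$ for the graph together with the revealed labels.

The *overlap* $Q$ is the expected fraction of correctly labeled nodes. We also use the mutual information $I$ between a node's label and the data. Let $Q_{\rm opt}$ be any limit point, as $n\to\infty$, of the best overlap attainable from $Y$, and let $I_{\rm opt}$ be any limit point of $I(t_1;Y)$. A *local* algorithm labels each node from its neighborhood of radius $d$, including the labels revealed there. Let $Q_{\rm loc}$ and $I_{\rm loc}$ be the best values for local algorithms, as $n\to\infty$ and then $d\to\infty$.

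Neighborhoods converge to a Poisson($c$) branching tree (see [8, Lemma 1]). Each edge of this tree is *open* with probability $\lambda$. A child copies its parent's label across an open edge, and otherwise draws a uniform label.

A *channel* is a permutation-invariant law $P$ of a probability vector $\psi$ on the $k$ groups. We couple it to a label $t$ by $\Pr(t=s\mid\psi)=\psi_s$. Let $u$ be the uniform vector, and put
$$L=k\psi_t,\qquad X=\frac{\log L}{\log k}\le1,\qquad Q(P)=\mathbb E\max_s\psi_s,\qquad I(P)=\mathbb E\log L .$$
Crossing an edge turns $\psi$ into $\hat\psi=\lambda\psi+(1-\lambda)u$, whose law $\hat P$ is again a channel.

Density evolution maps $P$ to the following channel $\mathcal TP$. With probability $\alpha$ the label is revealed. Otherwise we draw $D\sim\mathrm{Poisson}(c)$ messages from $\hat P$, independently given their common label $t$, and set
$$\psi_s\propto\prod_{i=1}^D\hat\psi^i_s. \tag{1}$$

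Write $P\preceq P'$ if every continuous convex function has at least as large a mean under $P'$ as under $P$. By Blackwell's theorem this means that $P$ can be simulated from $P'$, so $\mathcal T$ preserves the order. The map $\mathcal T$ is also weakly continuous, jointly with its parameters. Iterating it from the uninformative channel therefore gives the least fixed point $P^-$. Iterating it from the true labels gives the greatest fixed point $P^+$. Since BP computes exact posteriors on a tree, it is the best local algorithm:
$$Q_{\rm loc}=Q(P^-),\qquad I_{\rm loc}=I(P^-).$$

## III. Results: Three Lines and a Critical Point

Put $K=\log k$, $\Lambda=\log(1/\lambda)$ and $r=K/\Lambda$. We let $k\to\infty$ with $\lambda$ tending to a limit in $(0,1)$, and with
$$r^2\alpha\to a>0,\qquad r(c\lambda-1)\to b\in\mathbb R. \tag{2}$$
This covers both fixed $\lambda$ and fixed $c>1$.

Let $j_0\approx2.4048$ and $j_1\approx3.8317$ be the first positive zeros of the Bessel functions $J_0$ and $J_1$. Define
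$$R=\sqrt{b^2+2a},\qquad B_R(\mu)=R-\int_{-R}^{\mu}e^{v}J_0\big(\sqrt{R^2-v^2}\big)\,dv. \tag{3}$$
A *solution* at $(a,b)$ is a number $\mu\in[-R,R]$ with $B_R(\mu)=b$ and $\omega:=\sqrt{R^2-\mu^2}\le j_1$. Its *profile* is
$$\rho(x)=e^{\mu x}\,\frac{\omega J_1(\omega x)}{x},\qquad 0<x\le1. \tag{4}$$
Let $\mu_-$ and $\mu_+$ be the smallest and largest solutions, with profiles $\rho_\pm$, and put
$$\Delta(a,b)=\int_{\mu_-}^{\mu_+}\big(B_R(v)-b\big)\,dv .$$

**Theorem 1 (the diagram).** *Let*
$$b_c=\int_0^1\frac{j_0J_1(j_0x)}{x}\,dx\approx2.2874,\qquad a_c=\frac{j_0^2-b_c^2}{2}\approx0.2756 .$$
*There are continuous, strictly decreasing functions $b_{\rm sp}<b_{\rm det}<b_{\rm eh}$ on $(0,a_c)$, all tending to $b_c$ as $a\uparrow a_c$, with the following properties.*

1. *There are three solutions in the wedge $b_{\rm sp}(a)<b<b_{\rm eh}(a)$, two on each of its bounding lines, and one at every other point with $a>0$.*
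2. *In the wedge, $\Delta$ has the sign of $b-b_{\rm det}(a)$.*

We call these the spinodal, detectability and easy/hard lines. The outer two are traced out by
$$b=\int_0^1e^{\mu x}\frac{j_0J_1(j_0x)}{x}\,dx-\mu,\qquad a=\frac{j_0^2+\mu^2-b^2}{2}. \tag{5}$$
The spinodal line has $\mu>0$. The easy/hard line has $\mu<0$, and $b_{\rm eh}(a)\to\infty$ as $a\to0$.

We say that a pair $(Q,I)$ is *given by* a solution with profile $\rho$ if
$$Q=\big(2\rho(1)+o(1)\big)\frac{\log r}{\Lambda r^2},\qquad I=\Lambda\int_0^1x\rho(x)\,dx+o(1). \tag{6}$$

**Theorem 2 (the best possible accuracy).** *In the limit (2):*

1. *Off the easy/hard line, $(Q_{\rm loc},I_{\rm loc})$ is given by $\mu_-$.*
2. *Off the spinodal line, $(Q(P^+),I(P^+))$ is given by $\mu_+$.*
3. *Off the detectability line, $(Q_{\rm opt},I_{\rm opt})$ is given by $\mu_+$ if $a<a_c$ and $b>b_{\rm det}(a)$, and by $\mu_-$ otherwise.*

*Whenever $\mu_-\neq\mu_+$, both constants in (6) are strictly larger for $\mu_+$.*

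The hard but detectable regime of [1] is thus $b_{\rm det}<b<b_{\rm eh}$. For $a\ge a_c$, BP is asymptotically optimal and its rescaled overlap has a continuous limit. At fixed $c$ the critical point is
$$\alpha\sim a_c\Big(\frac{\log c}{\log k}\Big)^2,\qquad c\lambda-1\sim b_c\,\frac{\log c}{\log k}.$$

The jump on the easy/hard line is already present at finite $k$.

**Corollary 3.** *Fix $\lambda\in(0,1)$ and $b>b_c$, let $c\lambda=1+b/r$, and define $a$ by $b_{\rm eh}(a)=b$. For all large $k$, the function $\alpha\mapsto Q_{\rm loc}$ has a discontinuity at some $\alpha=(a+o(1))/r^2$. There it is multiplied by $\rho_+(1)/\rho_-(1)+o(1)$.*

The intuition is as follows. A revealed label gives $X=1$, and each open edge reduces $X$ by $1/r$. Evidence from different children adds, up to the cap $X=1$. Open clusters are nearly critical, so a child carries evidence with probability of order $1/r$. New labels, merging and decay then all act at order $1/r^2$.

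## IV. The Limiting Equation

### A. Identities

For any real $\mu$ and any $\omega\ge0$, define $\rho$ by (4). With all integrals over $[0,1]$, put
$$N=\int\rho,\qquad m=\int x\rho,\qquad p=\frac12\iint(x+y-1)_+\,\rho(x)\rho(y),\qquad U=\int e^{\mu x}J_0(\omega x)\,dx .$$

The function $\gamma(x)=\omega J_1(\omega x)/x$ has Laplace transform $\sqrt{z^2+\omega^2}-z$, and $J_0(\omega x)$ has transform $1/\sqrt{z^2+\omega^2}$. Comparing transforms gives
$$\gamma'=-\tfrac12\,\gamma*\gamma,\qquad \gamma*J_0(\omega\,\cdot)=\omega J_1(\omega\,\cdot). \tag{7}$$
Hence
$$\rho'=\mu\rho-\tfrac12\,\rho*\rho,\qquad\rho(0)=\omega^2/2. \tag{8}$$
By Gronwall's inequality, (8) has no other bounded solution. Integrating it over $[0,1]$ gives
$$\rho(1)-\frac12\iint_{x+y>1}\rho(x)\rho(y)=\frac{\omega^2+\mu^2-(N-\mu)^2}{2}. \tag{9}$$

From $(zJ_1)'=zJ_0$ and $J_0'=-J_1$ we get
$$\partial_\omega N=\omega U,\qquad \partial_\mu N=m=1-e^\mu J_0(\omega)+\mu U .$$
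Now move along the circle $\omega^2+\mu^2=R^2$. Then
$$\frac{d(N-\mu)}{d\mu}=-e^\mu J_0(\omega),\qquad\frac{dU}{d\mu}=\frac{e^\mu J_1(\omega)}{\omega},\qquad\frac{d(m-N+\mu)}{d\mu}=U. \tag{10}$$
For the second identity, the differentiated integrand is $\partial_x[e^{\mu x}xJ_1(\omega x)]/\omega$. The third follows from the first two and the formula for $m$.

Since $N=m=0$ at $\mu=\pm R$, we conclude that
$$B_R(\mu)=N-\mu,\qquad\partial_RB_R=RU,\qquad\int_{-R}^\mu U\,dv=m-B_R(\mu)+R. \tag{11}$$
In particular $B_R(\pm R)=\mp R$. Also $\int_{-R}^RB_R=2R^3/3$, because by (11) its derivative in $R$ is $2R^2$.

At a solution we have $N=b+\mu$, and (9) becomes the boundary condition
$$\rho(1)=a+\frac12\iint_{x+y>1}\rho(x)\rho(y). \tag{12}$$
Multiplying (8) by $x$, integrating, and using (12) gives $p=a+bm-N$.

Finally, define the potential
$$\Phi(\mu;a,b)=\int_{-R}^\mu\big(B_R(v)-b\big)\,dv-\frac{(R-b)^2(2R+b+3)}6 .$$
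At a solution, (11) gives $\partial_R\Phi=Rm$ at fixed $b$, and $\partial_b\Phi=a-N$ at fixed $R$. In the variables $(\mu,a,b)$ this reads
$$\partial_\mu\Phi=0,\qquad\partial_a\Phi=m,\qquad\partial_b\Phi=p. \tag{13}$$
We write $\Phi_\pm=\Phi(\mu_\pm;a,b)$, so that $\Delta=\Phi_+-\Phi_-$.

### B. Counting the solutions

Note that $|b|<R$. If $R\le j_0$, then $B_R$ decreases strictly from $R$ to $-R$, so there is one solution.

Let $R>j_0$, and put $\mu_0=\sqrt{R^2-j_0^2}$ and $b_\pm(R)=B_R(\pm\mu_0)$. The function $B_R$ decreases where $|\mu|>\mu_0$, and increases where $j_0<\omega\le j_1$. At a point with $\omega=j_1$ we have $\rho(1)=0$, so (9) gives $B_R^2>R^2$. Since $N>0$, this means $B_R>R$. The solutions are therefore:

- one in $[-R,-\mu_0]$ if $b\ge b_-(R)$;
- one in $[\mu_0,R]$ if $b\le b_+(R)$;
- one *middle* solution if $b_-(R)<b<b_+(R)$.

The middle solution is reached from $\mu=-R$ along an arc on which $\omega<j_1$. By (10) it has $U>0$. Differentiating $B_R(\mu)=b$ then gives
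$$\frac{\partial\mu}{\partial a}=\frac{U}{e^\mu J_0(\omega)}<0\qquad\text{for the middle solution.} \tag{14}$$

The points with $b=b_\pm(R)$ form the curve (5). Along it,
$$\frac{db}{d\mu}=\mu U,\qquad\frac{da}{d\mu}=-\mu(bU-1).$$
Here $U>0$, and by (7),
$$bU-1=NU-m=\iint_{x+y>1}\rho(x)\,e^{\mu y}J_0(j_0y)>0 .$$
So on both halves of the curve, $b$ increases from $b_c$ and $a$ decreases from $a_c$ as $R$ grows.

Write $a_\pm(R)=(R^2-b_\pm^2)/2$. Since $0<b_-<\min(b_+,R)$, we have $a_+<a_-$ and $a_->0$. By (9), $a_-\le e^{-\mu_0}j_0J_1(j_0)$, which tends to $0$ as $R\to\infty$. Thus each $a\in(0,a_c)$ is attained once on each half, at radii $R_+(a)<R_-(a)$. There are three solutions exactly when $b>0$ and $R_+(a)<R<R_-(a)$. This defines $b_{\rm sp}$ and $b_{\rm eh}$ and proves part 1 of Theorem 1.

The same description shows that $\mu_-$ is continuous off the easy/hard line, and $\mu_+$ is continuous off the spinodal line. Both are continuous on the closed wedge, and both are smooth away from its boundary.

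We also need the sign of $\Delta$ on that boundary. On the spinodal line $b_+(R)=b<R$, so $R<j_1$. Then $B_R<b$ on $(\mu_-,\mu_+)$, and $\Delta<0$. On the easy/hard line, $\Delta>0$ in the same way if $R<j_1$. If $R\ge j_1$, we use $B_R\le b$ beyond $\mu_+$ and $B_R\le R$ before $\mu_-$ to get
$$\Delta\ge\int_{-R}^R(B_R-b)-R(R-b)\ge2R^2\Big(\frac R3-1\Big)-2a>8-2a>0 .$$

## V. Belief Propagation with Many Groups

In this section $P_k$ is any sequence of fixed points of $\mathcal T$ with parameters satisfying (2). The letter $C$ denotes constants that do not depend on $k$ or $D$.

### A. One step of the recursion

We start with a percolation bound, as in [17]. A fixed point is the law of the root's posterior in a tree of depth $d$ whose last level is observed through that same channel. If the root's open cluster contains no revealed node and does not reach depth $d$, the data are independent of the root's label.

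As $d\to\infty$, the probability of the opposite event tends to a root $\pi$ of $1-\pi=(1-\alpha)e^{-c\lambda\pi}$. Taking logarithms gives $\pi^2/2\le(c\lambda-1)\pi+2\alpha$, so $\pi\le C/r$. By convexity, $\mathbb E\|\psi-u\|_1\le2\pi$. Moreover $\mathbb E|1-1/L|\le\mathbb E\|\psi-u\|_1$. So for both $P_k$ and $\hat P_k$,
$$\mathbb E\|\psi-u\|_1+\Pr(L>2)+\mathbb E\big[\,|L-1|+|\log L|\,;\,L\le2\big]\le C/r. \tag{15}$$

Across an open edge $\hat L=1-\lambda+\lambda L$, and across any other edge $\hat L$ has mean $1$. Let $\varphi$ be bounded, zero on $(-\infty,\delta]$, and $O(K)$-Lipschitz. Markov's inequality then gives
$$\mathbb E\varphi(\hat X)=\lambda\,\mathbb E\varphi(X-1/r)+O(k^{-\delta}). \tag{16}$$

Now consider an unrevealed node with $D$ children. Put $L_i=k\hat\psi^i_t$ and $X_i=\log L_i/K$. Call child $i$ *active* if $L_i>2$, and let
$$X^*=\min\Big(1,\sum_{i\text{ active}}X_i\Big).$$
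Let $A_i$ be the event that no child other than $i$ is active.

**Lemma 4.** *(a) We have $X\le X^*+CD/K$ and $\mathbb E\big[K|X-X^*|\bigm|L_1,\dots,L_D\big]\le C^D$.*

*(b) Given $t$ and $\hat\psi^i$, we have $\Pr(A_i^c)\le CD/r$ and*
$$\mathbb E\big[K|X-X_i|+\|\psi-\hat\psi^i\|_1\,;\,A_i\big]\le C^D/r .$$

*Proof.* Put $f_i(s)=k\hat\psi_s^i\ge1-\lambda$ and $\Pi=\prod_iL_i$. By (1),
$$L=\frac\Pi Z,\qquad Z=\frac1k\sum_s\prod_if_i(s)=\frac\Pi k+Z',$$
where $Z'$ collects the terms with $s\ne t$. Note that $Z\ge(1-\lambda)^D$. Given $t$ and $L_i$, symmetry shows that $f_i(s)$ has mean $(k-L_i)/(k-1)\le2$ for $s\ne t$. So $Z'$ has conditional mean at most $2^D$.

Each inactive $L_i$ lies in $[1-\lambda,2]$. Hence $L\le C^Dk^{X^*}$ and $k^{X^*}/L\le1+C^DZ'$. This proves (a).

In (b), the bound on $\Pr(A_i^c)$ follows from (15). Let $g(s)=\prod_{j\ne i}f_j(s)$. By (15) and symmetry, $\mathbb E[|f_j(s)-1|;L_j\le2]\le C/r$ for every $s$, conditionally on $t$. By independence,
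$$\mathbb E\big[|g(s)-1|;A_i\big]\le(1+C/r)^D-1 .$$
Put $\xi=\sum_s\hat\psi^i_s|g(s)-1|$. We have $\psi_s=\hat\psi_s^ig(s)/Z$ and $|Z-1|\le\xi$. Therefore
$$\|\psi-\hat\psi^i\|_1\le\frac{2\xi}{(1-\lambda)^D},\qquad K|X-X_i|\le\frac{|g(t)-1|+\xi}{(1-\lambda)^D}.$$
Taking expectations proves (b). ∎

Apply (b) when exactly one child is active and (a) when several are, and average over $D$. For fixed $\delta>0$ this gives
$$\mathbb E\big[|X-X^*|;\text{ some child is active}\big]=O(r^{-3}),\qquad\Pr(X>\delta,\text{ none is active})=O(r^{-3}). \tag{17}$$
The second bound is a Poisson tail bound on $D$.

### B. Every fixed point has a Bessel profile

Let $\rho_k$ be $r$ times the law of $X$ on the event $L>2$. Write $P_k\to\mu$ if $\int\varphi\,d\rho_k\to\int\varphi\rho$ for every continuous $\varphi$ with $\varphi(0)=0$, where $\rho$ is the profile of the solution $\mu$.

**Proposition 5.** *Every subsequence has a further subsequence along which $P_k\to\mu$ for some solution $\mu$ at $(a,b)$.*

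*Proof.* By (15) the $\rho_k$ have bounded mass. Take a weak limit on $[0,1]$, and let $\rho$ be its restriction to $(0,1]$. The values $X_i$ of the active children form a Poisson process, whose intensity $\nu_k$ has mass $O(1/r)$. By (16), $r\nu_k$ also converges to $\rho$ away from $0$.

Let $\varphi$ be smooth and zero on some $(-\infty,\delta]$ with $\delta>0$. Put
$$\Psi(x,y)=\varphi(\min(x+y,1))-\varphi(x)-\varphi(y).$$
Expanding in the number of active children, and using (16), we get
$$\mathbb E\varphi(X^*)=\int\varphi\,d\nu_k+\frac12\iint\Psi\,d\nu_k\,d\nu_k+O(r^{-3}),$$
$$\int\varphi\,d\nu_k=c\lambda\Big(\mathbb E\varphi(X)-\frac1r\,\mathbb E\varphi'(X)\Big)+O(r^{-3}).$$
By (17), the fixed-point equation reads $\mathbb E\varphi(X)=\alpha\varphi(1)+\mathbb E\varphi(X^*)+O(r^{-3})$. We substitute, multiply by $r^2$ and pass to the limit. Mass at $0$ plays no role, because $\Psi$ vanishes on the axes. With $N=\rho((0,1])$ and $\mu=N-b$, the result is
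$$a\varphi(1)-\int(\mu\varphi+\varphi')\,d\rho+\frac12\iint\varphi(\min(x+y,1))\,d\rho\,d\rho=0. \tag{18}$$

Test functions supported in $(0,1)$ give $\rho'=\mu\rho-\frac12\rho*\rho$ in the sense of distributions. The right side is a finite measure, so $\rho$ has a bounded density on $(0,1)$. The equation then makes this density Lipschitz. By uniqueness in (8), it equals (4) for some $\omega\ge0$. Nonnegativity forces $\omega\le j_1$.

Next take $\varphi$ zero below $1-\eta$, with $\varphi'(1)=1$ and $|\varphi'|\le1$. Then (18) gives $\rho(\{1\})=O(\eta)$, so there is no atom at $1$. Integrating (18) by parts now gives (12). Comparing with (9) yields $\omega^2+\mu^2=R^2$, and (11) yields $B_R(\mu)=b$. ∎

### C. Overlap and information

For independent $\psi,\psi'$ with law $P_k$, let $z=1-\lambda+\lambda k\sum_s\psi_s\psi_s'$. We will need this quantity in Section VI.

**Proposition 6.** *If $P_k\to\mu$, then $(Q(P_k),I(P_k))$ is given by $\mu$, and $\mathbb E[z\log z]=(2\lambda\Lambda p+o(1))/r$.*

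*Proof.* By (15), $I(P_k)=\Lambda\int x\,d\rho_k+O(1/r)$, which gives the information. Put $\theta=\rho(1)/r^2$, and recall that $\rho(1)\ge a>0$.

*Upper bound on the overlap.* Let $\varphi_\ell(x)$ equal $1$ for $K(1-x)\le\ell$, equal $0$ for $K(1-x)\ge\ell+1$, and be linear in between. Let $V(\ell)=\mathbb E\varphi_\ell(X)$, so that $V(\ell)=0$ for $\ell\le-1$. We claim that, uniformly for $\ell\le2\log r$,
$$V(\ell)\le\theta+c\lambda\,V(\ell-\Lambda)+o(r^{-2}). \tag{19}$$

Fix $\eta>0$. At an unrevealed node, (17) shows that $\varphi_\ell(X)>0$ implies $X^*\ge1-\eta$, except with probability $O(r^{-3})$. So by (12), revealed nodes and nodes with several active children together contribute at most $\theta+O(\eta)r^{-2}+o(r^{-2})$.

Suppose instead that $i$ is the only active child and $X_i\ge1-\eta$. The expected number of children with $X_i\ge1-\eta$ is $O(\eta/r)$. By Lemma 4(b), replacing $\varphi_\ell(X)$ by $\varphi_\ell(X_i)$ therefore costs $O(\eta)r^{-2}$. By (16), the sum of $\varphi_\ell(X_i)$ over the children has mean $c\lambda V(\ell-\Lambda)+O(k^{-1/2})$. Letting $\eta\to0$ proves (19).

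Since $(c\lambda)^{O(\log r)}\to1$, iterating gives $V(2\log r)\le(2+o(1))\,\theta\log r/\Lambda$. A guess whose posterior probability is below $r^{-2}$ is correct with probability below $r^{-2}$. As $K(1-X)=-\log\psi_t$, we get $Q\le V(2\log r)+r^{-2}$.

*Lower bound on the overlap.* Fix $\tau<1$ larger than both $1/2$ and $\lim\lambda$. Realize $P_k$ on a deep tree as in Section V A, so that every node's message has law $P_k$. Call a node *sure* if its message has $\max_s\psi_s\ge\tau$, and *right* if $\psi_t\ge\tau$. By (19),
$$\Pr(\text{sure})\le\Pr(\text{right})/\tau\le V(1)/\tau=O(r^{-2}).$$
A revealed node is right. If two active children have $X_i+X_j>1+\eta$, then $1/\psi_t\le1+C^Dk^{-\eta}Z'$. So such a node is right too, outside an event of probability $O(k^{-\eta})$. By (12), $\Pr(\text{right})\ge(1-o(1))\theta$.

Estimate the root's label by the likeliest label of a shallowest sure node. For $d\le(2-\eta)\log r/\Lambda$, let $\Omega_d$ be the event that some right node at depth $d$ has an open path to the root and is the only sure node at depth at most $d$. These events are disjoint, and on each of them the estimate is correct.

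The expected number of open paths of length $d$ from the root is $(c\lambda)^d=1+o(1)$. Given such a path, its nodes have independent Poisson($c$) numbers of further children. Condition on its endpoint being right. There are $O(c^d)=O(r^{2-\eta})$ nodes of depth at most $d$ off the path on average, so one of them is sure with probability $O(r^{-\eta})$.

Each earlier node on the path receives along it a message whose entries are at most $\lambda+1/k$. By Lemma 4(b), that node is sure with probability $O(1/r)$. Hence $\Pr(\Omega_d)\ge(1-o(1))\theta$, uniformly in $d$. Summing over $d$ and letting $\eta\to0$ matches the upper bound.

*The mean of $z\log z$.* Let $Z=k\sum_s\psi_s\psi'_s$. Weighting by $Z$ gives the law $\mathbb E^*$ under which the two messages are independent given a common label. Thus
$$\mathbb E[z\log z]=(1-\lambda)\,\mathbb E\log z+\lambda\,\mathbb E^*\log z .$$
We have $|\log z|\le C|Z-1|$ and $Z-1=k\sum_s(\psi_s-\frac1k)(\psi'_s-\frac1k)$. Bounding each term by (15) and symmetry shows that $\mathbb E|Z-1|$ and $\mathbb E^*[|Z-1|;\min(L,L')\le2]$ are both $O(r^{-2})$.

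The remaining event $L,L'>2$ has probability $O(r^{-2})$. On it $Z=LL'/k+Z'$, where $Z'$ has bounded conditional mean as in Lemma 4. So $|\log z-K(X+X'-1)_+|$ has bounded conditional mean. Therefore $\mathbb E^*\log z=(2p+o(1))K/r^2$. ∎

### D. The least and greatest fixed points

Let $\bar\rho(x)=\int_x^1\rho$. The function $\psi\mapsto\sum_s(\psi_s-k^{x-1})_+$ is convex, and its mean is $\mathbb E(1-k^x/L)_+$. If $P_k\to\mu$, then
$$r\,\mathbb E(1-k^x/L)_+\to\bar\rho(x)\qquad(0<x<1). \tag{20}$$
So ordered fixed points have ordered limiting tails, and in particular ordered masses $N=b+\mu$.

*Proof of Theorem 2, parts 1 and 2.* Where the solution is unique, Propositions 5 and 6 suffice. For part 1 it remains to treat $b_{\rm sp}(a)\le b<b_{\rm eh}(a)$.

Fix $b_0<b_{\rm sp}(a)$. As $b'$ ranges over $[b_0,b]$, let $\Sigma$ be the set of tails $\bar\rho$ of the solutions $\mu_-(a,b')$. Let $\Sigma'$ be the set of tails of all the other solutions at these points. By Section IV B, these are disjoint compact subsets of $L^1(0,1)$. Choose a continuous $\chi:L^1\to[0,1]$ that equals $1$ near $\Sigma$ and $0$ near $\Sigma'$.

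For a channel $P$, let $\chi(P)$ be the value of $\chi$ at the function $x\mapsto r\Pr(X>x)$. Write $b_k=r(c\lambda-1)$. Consider the map that applies $\mathcal T$ to $P$ with $c$ adjusted so that $b_k$ is replaced by
$$b_0+\chi(P)\,(b_k-b_0).$$
This is a continuous self-map of the compact convex set of channels. By the Schauder–Tychonoff theorem it has a fixed point $P_k$.

By Proposition 5, along subsequences $P_k$ tends to a solution at some $(a,b')$ with $b'\in[b_0,b]$. By (15), the tails converge in $L^1$. A limit in $\Sigma'$ would force $b'=b_0$, where the only solution belongs to $\Sigma$. So the limit lies in $\Sigma$, and eventually $\chi(P_k)=1$.

Thus $P_k$ is a fixed point for the original parameters, and $P_k\to\mu_-$. Since $P^-\preceq P_k$, every limit of $P^-$ has mass at most $b+\mu_-$, and so equals $\mu_-$. Part 2 follows in the same way, using $b_0>b_{\rm eh}(a)$ and the branch $\mu_+$. ∎

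Since $P^-\preceq P^+$, we now know that $\bar\rho_-\le\bar\rho_+$ in the wedge, and by continuity on its two bounding lines. The inequality is strict near $x=0$. Also
$$m=\int\bar\rho,\qquad p=\frac12\int\bar\rho(x)\bar\rho(1-x)\,dx,\qquad\rho(1)=a+\frac12\int\bar\rho(1-x)\rho(x)\,dx .$$
The profiles are positive and $\bar\rho(1-x)$ is increasing in $x$, so
$$m_-<m_+,\qquad p_-<p_+,\qquad\rho_-(1)<\rho_+(1). \tag{21}$$
This is the last assertion of Theorem 2.

By (13) and (21), both partial derivatives of $\Delta$ are positive in the wedge. We saw that $\Delta<0$ on the spinodal line and $\Delta>0$ on the easy/hard line. Its zero set is therefore a continuous, strictly decreasing curve between them. This completes the proof of Theorem 1.

*Proof of Corollary 3.* The function $q_k(\alpha)=\Lambda r^2Q_{\rm loc}/(2\log r)$ is nondecreasing. By Theorem 2, if $\eta_k\to0$ slowly enough, then $q_k((a\pm\eta_k)/r^2)\to\rho_\pm(1)$. By Propositions 5 and 6, along any sequence of points between these two, $q_k$ has no limit other than $\rho_-(1)$ or $\rho_+(1)$. So for every $\eta>0$ and all large $k$, it jumps over the interval $(\rho_-(1)+\eta,\rho_+(1)-\eta)$. ∎

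## VI. Arbitrary Algorithms and the Detectability Line

We first show that the true posterior marginals form a fixed point of $\mathcal T$. We then use the continuity of the entropy to decide which one.

### A. The posterior is a fixed point

Fix $k$ and $\lambda$. Let $Y'$ be the data on the first $n-1$ nodes, let $\psi^i$ be the posterior of $t_i$ given $Y'$, and let $P_n(\alpha,c)$ be its law. This channel increases with $\alpha$ and with $c$, since we can forget labels and delete edges at random.

We use Helly's selection principle in the following form. A locally bounded sequence of functions that increase in each coordinate has a subsequence converging almost everywhere, and the limit is continuous almost everywhere. Apply this to the means of a countable dense family of convex functions. Any sequence of values of $n$ then has a subsequence along which $P_n\to P$, with $P$ continuous, at almost every $(\alpha,c)$. Call these points *regular*.

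**Lemma 7.** *At a regular point, $P=\mathcal TP$. Moreover, the posterior of $(t_1,t_2)$ given $Y$ converges in law to $\psi\otimes\psi'$, where $\psi$ and $\psi'$ are independent with law $P$.*

*Proof. Factorization.* Let $M=\lfloor\delta n\rfloor$ and
$$\varepsilon(\delta)=\limsup_nI(t_{M+1};t_1,\dots,t_M\mid Y').$$
Raising $\alpha$ by $2\delta$ reveals the labels of an independent random set, which has more than $M$ nodes with high probability. By exchangeability,
$$\varepsilon(\delta)\le\limsup_n\big[I(P_n(\alpha+2\delta,c))-I(P_n(\alpha,c))\big].$$
By regularity this tends to $0$ with $\delta$. The chain rule and Pinsker's inequality now show that the joint posterior of any fixed number of labels approaches the product of its marginals, in mean total variation.

*Independence of the marginals.* Fix $W\in[\frac14,\frac34]^k$. For $i\le M$, draw independent bits $\zeta_i$ with means $W_{t_i}$, and put $S=-\log\Pr(\zeta_1,\dots,\zeta_M\mid Y')$.

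The variable $S$ is a difference of two log partition functions. Both have a factor $w$ for each edge and $1-cw/n$ for each non-edge. As $w$ is bounded above and below, each changes by $O(1)$ when one edge or one bit changes. Each changes by $O(1+\deg i)$ when we alter what is revealed about node $i$.

We generate the data from independent variables, one for each node and one for each pair. Resampling a pair's variable changes its edge with probability $O(1/n)$. Resampling a node's variable changes a number of edges with bounded second moment. The Efron–Stein inequality therefore gives $\operatorname{Var}S=O(n)$.

On the other hand, $S$ is the sum of the bounded terms $-\log\Pr(\zeta_i\mid Y',\zeta_{<i})$. Their conditional means are $h(W\cdot\tilde\psi^i)$, where $h$ is the binary entropy and $\tilde\psi^i$ is the posterior of $t_i$ given $Y'$ and $\zeta_{<i}$. The differences form a martingale, so $S$ is within $O(\sqrt n)$ of $\sum_ih(W\cdot\tilde\psi^i)$ in $L^2$. By Pinsker's inequality, $\mathbb E\|\tilde\psi^i-\psi^i\|_1\le\sqrt{2\varepsilon(\delta)}+o(1)$.

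Hence $M^{-1}\sum_{i\le M}h(W\cdot\psi^i)$ is within $O(\sqrt{\varepsilon(\delta)})+o(1)$ of its mean in $L^1$. By exchangeability the same holds for the average over all nodes. Letting $\delta\to0$, that average concentrates.

Expanding $h$ about $1/2$ shows that the closed span of the functions $h(W\cdot\psi)$ contains every even power of every linear form in $\psi$. Since $\sum_s\psi_s=1$, it contains all polynomials on the simplex. So the empirical law of the $\psi^i$ converges in probability to $P$. By exchangeability, any fixed number of them are asymptotically independent.

*Adding a node.* Take $t_n$ uniform and $D\sim\mathrm{Poisson}(c)$, and choose distinct nodes $i_1,\dots,i_D<n$ uniformly. Weight this law by $\prod_lw(t_n,t_{i_l})$. Each group has size $n/k+o(n)$ with high probability, so the result is within $o(1)$ in total variation of the true joint law of the labels, $Y'$, and the neighbors of node $n$.

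For fixed $D$ the weight is bounded above and below, so the previous two steps apply. The posterior of $t_n$ is then asymptotically given by (1), unless $t_n$ is revealed, and it has limit law $\mathcal TP$. The posterior of $(t_1,t_2)$ is asymptotically unchanged and has the stated limit. Nodes $1$ and $n$ are exchangeable in the full model, so $P=\mathcal TP$. ∎

### B. The entropy

Let
$$F_n(\alpha,c)=\frac{H(t_1,\dots,t_n\mid Y)}n-(1-\alpha)K+\frac c2\,\mathbb E[w\log w],\qquad w=w(t_1,t_2).$$
Revealing $t_i$ lowers the entropy by the conditional entropy of $t_i$ given all other data. This equals $H(t_i\mid Y)/(1-\alpha)$. Summing over $i$ gives
$$\partial_\alpha F_n=\frac{I(t_1;Y)-\alpha K}{1-\alpha}.$$

Observing whether nodes $1$ and $2$ are joined lowers the entropy by $\mathbb E[h(cz_n/n)-h(cw/n)]$, where $z_n$ is the conditional mean of $w$ given all other data. The derivative of this quantity in the value of $c$ used for that pair is $(\mathbb E[w\log w]-\mathbb E[z_n\log z_n])/n+O(n^{-2})$. Summing over pairs gives
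$$\partial_cF_n=\tfrac12\,\mathbb E[z_n\log z_n]+o(1).$$

Observing the pair itself changes $z_n$ by $O(1/n)$ in mean, so Lemma 7 identifies the limit of $z_n$. Both derivatives are locally bounded. Along a further subsequence, $F_n$ therefore converges to a locally Lipschitz function $F$, and almost everywhere
$$\partial_\alpha F=\frac{I(P)-\alpha K}{1-\alpha},\qquad\partial_cF=\tfrac12\,\mathbb E[z\log z]. \tag{22}$$

### C. The Maxwell construction

*Proof of Theorem 2, part 3.* For each $k$, start from a sequence of $n$ that realizes the limit point in question, and construct $P$ and $F$ as above. Regard them as functions of $(a,b)$ through $\alpha=a/r^2$ and $c\lambda=1+b/r$. Put $f_k=r^2F/\Lambda$.

Apply Helly's principle again, now in $k$, to the left side of (20) for rational $x$. With Lemma 7 and Proposition 5, this gives a subsequence along which $P$ tends to a solution $\mu(a,b)$ for almost every $(a,b)$. On this set of full measure, $\mu(a,b)$ is nondecreasing in $a$ for each $b$.

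Propositions 5 and 6 hold along every convergent sequence of parameters, so by (22) the gradients of the $f_k$ are locally bounded. After we subtract constants and pass to a subsequence, $f_k$ converges to a locally Lipschitz function $f$. By Proposition 6,
$$\nabla f=(m,p)\quad\text{almost everywhere, evaluated at }\mu(a,b).$$

The complement of the closed wedge in $\{a>0\}$ is connected, because we can go around the critical point. There the solution is unique, so (13) shows that $f-\Phi$ is constant. We take the constant to be zero. By continuity, $f=\Phi_-$ on the spinodal line and $f=\Phi_+$ on the easy/hard line.

Inside the wedge, first fix a typical $b$. By (14) and monotonicity, $\mu(a,b)$ is the middle solution for at most one $a$. Since $\mu_-<0<\mu_+$, it can switch from $\mu_-$ to $\mu_+$ as $a$ grows, but it cannot switch back.

Now decrease $a$, starting from the easy/hard line. As long as $\mu=\mu_+$, we have $f=\Phi_+$. Once $\mu=\mu_-$, (21) gives $f>\Phi_+$. So $f\ge\Phi_+$ throughout the wedge. Almost everywhere, $\mu=\mu_-$ on the open set $O=\{f>\Phi_+\}$, and $\mu=\mu_+$ on the rest of the wedge.

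Next fix a typical $a<a_c$. By (21), $f-\Phi_+$ is nonincreasing in $b$. It equals $-\Delta>0$ at $b_{\rm sp}$ and $0$ at $b_{\rm eh}$. So $O$ meets this line in an interval $(b_{\rm sp},\beta)$, and $f=\Phi_+$ at $\beta$. On this interval $\partial_bf=p_-$, so $f=\Phi_-$ there. It follows that $\Delta(a,\beta)=0$, that is, $\beta=b_{\rm det}(a)$.

With Proposition 6, this proves part 3 at almost every point. The optimal overlap and information increase with $\alpha$ and $c$, and the selected solution is continuous off the detectability line. Squeezing between nearby typical points therefore gives the claim for the original parameters. Every subsequence of $k$ has a further subsequence with this limit, so the whole sequence converges. ∎

## VII. Conclusion and discussion

We have shown that the diagram proposed in [1] holds for assortative networks of bounded degree with many groups, and that one function describes it. The two turning points of $B_R$ at $\omega=j_0$ give the spinodal and easy/hard lines. Its equal-area level gives the detectability line. The turning points merge at $R=j_0$, which gives the critical point.

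The results have three limitations. First, they are asymptotic in $\log k$, so the constants should not be expected to fit simulations with five or ten groups. Second, beyond the critical point we prove continuity of the limit, which does not exclude relatively vanishing jumps at finite $k$. Third, "hard" here means hard for local algorithms, although part 3 of Theorem 2 bounds every algorithm.

It would be interesting to know how the diagram changes when the algorithm chooses which labels to request, as proposed at the end of [1]. In our window a new label matters through the evidence it merges with. A good choice of nodes might therefore change the critical constant.
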